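\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\col}{col}

\title{Sampling Visual Autoregressive Models in Depth Two\\ without Majority Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Circuit upper bounds reveal what a generative model cannot do. Ke, Li, Liang, Shi and Song placed Visual AutoRegressive (VAR) models with $O(1)$ layers in uniform $\mathsf{TC}^0$. Their bound uses majority gates and does not cover the $\Theta(\log n)$ scales that generate an $n$-pixel image. We remove both restrictions for the distribution that the model generates. Suppose that attention heads have constant dimension and polylogarithmically bounded scores, as in the original VAR architecture, and allow polylogarithmically many scales, layers and heads. We prove that all tokens and pixels can be jointly sampled, to inverse-polynomial accuracy, so that each output bit reads only $\polylog(n)$ random bits. The sampler is thus an $\mathsf{AND}/\mathsf{OR}$ circuit of depth two and quasi-polynomial size. It follows unconditionally that such models cannot generate random codewords of a good error-correcting code, a task that is easy in $\mathsf{TC}^0$. We also show that the score bound, the quasi-polynomial size and the passage to distributions are all necessary.
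\end{abstract}

\section{Introduction}

An image generator is judged by the distribution it produces. The Visual AutoRegressive (VAR) model \cite{tjy24} produces an image one scale at a time. A transformer reads the token maps generated so far, and all tokens of the next, finer map are sampled in parallel. After $\Theta(\log n)$ rounds, a decoder turns the maps into an image with $n$ pixels.

Ke, Li, Liang, Shi and Song \cite{kll25a} began the study of this model through circuits. Their main theorem simulates a VAR model with $O(1)$ layers and polynomial precision by uniform threshold circuits of constant depth and polynomial size. It leaves two gaps. First, their construction spends depth on every scale, so a full generation costs logarithmic depth. Second, no efficiently computable function is known to lie outside $\mathsf{TC}^0$, so limitations on efficient tasks drawn from the theorem are conditional. Majority gates seem hard to avoid, because attention averages over the whole image. This leads to the following question.

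\begin{center}
{\it Can the output of a VAR model, over all of its scales, be produced\\ in constant depth without majority gates?}
\end{center}

We show that it can. A shallow circuit without majority gates cannot compute the averages taken by attention. It can, however, choose them first, for all scales at once, and then draw the model's randomness conditioned on that choice. The difficulty is that interpolation and convolution make the averaged terms overlap in two dimensions and across scales, so there is no symmetry or tree structure to exploit. We compress the randomness by hashing, from fine scales to coarse ones. We then restore it, from coarse to fine, by local resampling steps that preserve every average.

Our contributions are as follows.
\begin{itemize}
\item We sample VAR models with $\polylog(n)$ scales, layers and heads, constant head dimension and $\polylog(n)$ attention scores by circuits of depth two, without majority gates, in which each output bit reads $\polylog(n)$ bits (Theorem~\ref{thm:main}). The positional embeddings and MLP widths are arbitrary.
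\item For $O(1)$ layers and quantized keys, we obtain polynomial size and depth $O(\log\log n)$, again without majority gates (Theorem~\ref{thm:poly}).
\item We derive an unconditional limitation of VAR models (Corollary~\ref{cor:codes}).
\item We show that, for fixed head dimension $r\ge2$ and score bound $R$, the locality must grow as $R^{\Theta(r)}$. For $r=\Theta(\log n)$ it jumps from $n^{o(1)}$ to $n^{\Omega(1)}$ at $R=\Theta(\log n)$ (Theorem~\ref{thm:optimal}).
\end{itemize}

Our theorem improves that of \cite{kll25a} in the number of layers, the depth and the gate set, but does not contain it. We restrict attention, allow quasi-polynomial size, and reproduce the output distribution instead of the map from randomness to output. Section~\ref{sec:lower} shows that each of these changes is forced for constant-depth circuits without majority gates. Our circuits are constructed in quasi-polynomial time, and we do not claim $\mathsf{DLOGTIME}$-uniformity.

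{\bf Roadmap.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:pre} fixes notation and tools, and Section~\ref{sec:model} defines the model. Section~\ref{sec:upper} builds the sampler. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Circuit Complexity of Generative Models}

The closest work is \cite{kll25a}, which builds on the $\mathsf{TC}^0$ simulations of transformers in \cite{ms23,chi24}. The bound was extended to FlowAR in \cite{cgk25}. Transformers with constant-precision arithmetic lie in $\mathsf{AC}^0$ \cite{llzm24}. With padding and $\Theta(\log^i n)$ loops, transformers capture $\mathsf{AC}^i$ at constant precision and $\mathsf{TC}^i$ at growing precision \cite{smcs26}. In these results the depth grows with the number of sequential steps, and majority gates disappear only when the arithmetic is too coarse to count. Our models can count exactly. Diffusion language models are studied as samplers in \cite{jhc25}, whose lower bound assumes an $\mathsf{AC}^0$ predictor.

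\subsection{Complexity of Distributions}

Sampling can be easier than computing. A random string can be sampled together with its parity with constant locality \cite{bab87}, and together with any symmetric function in $\mathsf{AC}^0$ \cite{vio12}. See \cite{flrs23} for decision forests. Shallow samplers are also known for broadcast processes on trees \cite{mms20} and for graphical models with good local samplers \cite{fyyz26}. Good codes cannot be sampled in $\mathsf{AC}^0$ \cite{lv12,bil12}, and our sampling lower bounds reduce to this fact.

Choosing a statistic first and the string afterwards is the strategy of \cite{vio12}. Our compression step follows the recursive hashing of Nisan \cite{nis92} and its extension to networks \cite{inw94}, and is related to Newman's subsampling argument \cite{new91}. The resampling step is a standard heat-bath update. To our knowledge, combining them to sample arbitrary sums of overlapping local terms, with no symmetry or mixing assumption, is new.

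\subsection{Attention with Bounded Scores}

Alman and Song \cite{as23} approximate bounded attention by low-degree polynomials, and Lemma~\ref{lem:sketch} is an integer version of that approximation. Assuming the Strong Exponential Time Hypothesis, they find a transition in running time at entries of size $\sqrt{\log n}$, that is, at scores of size $\log n$. This was carried over to VAR in \cite{kll25b}. The transition in Theorem~\ref{thm:optimal} occurs at the same scale, concerns locality, and is unconditional.

\section{Preliminary}\label{sec:pre}

Section~\ref{sec:notation} gives notation, Section~\ref{sec:circuits} defines sampling circuits, and Section~\ref{sec:tools} collects the tools we use.

\subsection{Basic Notations}\label{sec:notation}

We write $[h]=\{1,\dots,h\}$, and $\log$ has base two. Images have side $N\ge2$ and $n=N^2$ pixels. The variable $U_B$ is uniform on $\{0,1\}^B$, and $\TV$ is total variation distance. Applying the same randomized map to two distributions does not increase $\TV$. For $\alpha\in\mathbb{N}^r$ we write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $q^\alpha=\prod_iq_i^{\alpha_i}$.

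\subsection{Sampling Circuits}\label{sec:circuits}

\begin{definition}[Sampling circuit and locality]
A circuit consists of $\mathsf{AND}$ and $\mathsf{OR}$ gates of unbounded fan-in over its inputs and their negations. Its size is denoted by $|C|$. A sampling circuit receives a prompt $X\in\{0,1\}^P$ and independent uniform bits. It has locality $t$ if each output bit depends only on $X$ and on a fixed set of at most $t$ random bits.
\end{definition}

An output bit of locality $t$ can be written as a DNF with at most $2^{t+P}$ terms. Circuits output pixel values as binary fractions $0.b_1b_2\dots$, so the leading bit $b_1$ tells whether the value is at least $1/2$.

\subsection{Basic Tools}\label{sec:tools}

A \emph{random hash} is a map $H:\{0,1\}^B\to\{0,1\}^{8B}$ given by $H(y)=ay+a'$. Here $a,a'$ are independent and uniform in the field with $2^{8B}$ elements, and $y$ is padded with zeros. The values of $H$ are uniform and pairwise independent. The following estimate is standard.

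\begin{lemma}[Hashing preserves a short statistic]\label{lem:hash}
For every finite set $G$ and every $\psi:\{0,1\}^{8B}\to G$,
\[
\E_H\,\TV\big(\psi(H(U_B)),\psi(U_{8B})\big)\le\tfrac12\sqrt{|G|\,2^{-B}}.
\]
\end{lemma}
\begin{proof}
Let $p_s=\Pr[\psi(U_{8B})=s]$. The fraction of $y$ with $\psi(H(y))=s$ has mean $p_s$ and variance at most $p_s2^{-B}$. So the expectation is at most $\frac12\sum_s\sqrt{p_s2^{-B}}$. Now apply Cauchy--Schwarz.
\end{proof}

A family of codes $\mathcal{E}\subseteq\{0,1\}^m$ is \emph{good} if $|\mathcal{E}|=2^{\Omega(m)}$ and distinct codewords differ in $\Omega(m)$ positions. Good linear codes exist by the Gilbert--Varshamov bound. The next two results are used only in Section~\ref{sec:lower}.

\begin{lemma}[Good codes are hard to sample, \cite{lv12}]\label{lem:lv}
Fix $D\ge2$ and a good family $\mathcal{E}\subseteq\{0,1\}^m$. On uniform input, the output of a depth-$D$ circuit $C$ has distance at least $1-O\big((\log^{D-1}|C|/m)^{1/3}\big)$ from the uniform distribution on $\mathcal{E}$.
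\end{lemma}

\begin{lemma}[Parity is hard to compute, \cite{has86}]\label{lem:parity}
For fixed $D\ge2$, a depth-$D$ circuit computing the parity of $n$ bits has size $2^{\Omega(n^{1/(D-1)})}$.
\end{lemma}

\section{Model Formulation}\label{sec:model}

Section~\ref{sec:defs} defines a model as a sequence of layers of three kinds. Section~\ref{sec:phases} expresses the three phases of VAR in this form. Section~\ref{sec:precision} treats numerical error.

\subsection{Definitions}\label{sec:defs}

A \emph{map of side} $h\le N$ assigns a real vector, or a token in $[V]$, to each site $u\in[h]^2$. The center of $u$ is $z(u)=((u_1-\frac12)/h,(u_2-\frac12)/h)$. Fix integers $\kappa,r\ge1$ and a real number $R\ge1$. Every layer produces one map and reads a fixed list of earlier maps.

\begin{definition}[Local layer]
A local layer of side $h$ reads maps of side at most $h$. Its value at $u$ is an arbitrary function of $u$, the prompt, and the nearby entries of those maps. An entry at site $u'$ of a map of side $h'$ is nearby if $\|z(u')-z(u)\|_\infty\le\kappa/h'$.
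\end{definition}

\begin{definition}[Attention layer]
An attention layer reads a query map of its own side, with entries $q_u\in\R^r$. It also reads one or more memory maps of any sides, with entries $(k_j,v_j)\in\R^r\times\R$. These maps come from local layers whose outputs, on all arguments, satisfy $\|q_u\|_2,\|k_j\|_2,|v_j|\le1$. The value at $u$ is
\[
\frac{\sum_j\exp(R\langle q_u,k_j\rangle)\,v_j}{\sum_j\exp(R\langle q_u,k_j\rangle)},
\]
where $j$ ranges over all memory sites. We call $r$ the head dimension and $R$ the score bound.
\end{definition}

\begin{definition}[Sampling layer]
A sampling layer reads a map of logits $(a_u)$ of its own side. Independently at each $u$, it draws a token from a distribution $\pi(a_u)$ on $[V]$. The rule $\pi$ is arbitrary, for example softmax, top-$k$ or greedy decoding.
\end{definition}

\begin{definition}[VAR model]
A VAR model is a sequence of $T$ such layers. The last one is a local layer of side $N$ with values in $[0,1]^3$, called the image. The output consists of all sampled tokens and the image. A family of models is \emph{moderate} if $r=O(1)$ and $T,R,\kappa,\log V,P\le\polylog(n)$.
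\end{definition}

A fixed prompt of any length can be absorbed into the local layers, which gives $P=0$. We identify a gray level $a$ with the pixel $(a,a,a)$.

\subsection{The Three Phases of VAR}\label{sec:phases}

\paragraph{Phase 1: VAR Transformer.}
The input at each scale is obtained from the earlier token maps by codebook lookup, bicubic interpolation, constant-size convolutions and resizing. This composite is one local layer with $\kappa=O(1)$. Positional embeddings, layer normalization, projections, residual connections and MLPs are also local. Each value coordinate of each head is an attention layer, whose memory is the key--value cache. Values are bounded because they are affine images of normalized vectors, and their scale moves into the next local layer. Each scale ends with a sampling layer.

Thus $K$ scales with $L_0$ blocks of total value width $d$ use $O(KL_0d)$ layers. In \cite[Section 4]{tjy24}, queries and keys are normalized to unit vectors and the head dimension is the same at every model size. The unmasked attention of \cite{kll25a} is also allowed, since memory maps may have any side.

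\paragraph{Phase 2: Feature Map Reconstruction.}
Interpolating, convolving and summing the embedded token maps is one local layer with $\kappa=O(1)$.

\paragraph{Phase 3: VQ-VAE Decoder.}
Convolutions and upsampling are local. The image-wide means in group normalization are attention layers with zero keys. A fixed decoder, with the usual positive constants in its normalizers, has bounded activations. Its attention blocks therefore have $r,R=O(1)$. Bounds that hold on actual runs can be enforced on all arguments by clipping.

\subsection{Precision and Stability}\label{sec:precision}

\begin{definition}[$\eta$-implementation]
An $\eta$-implementation of a model replaces the function computed at each site of each local or attention layer by a function of the same arguments that is within $\eta$ in the sup norm. Queries, keys, values and pixels stay in their ranges. It also replaces each distribution $\pi(a)$ by one within total variation distance $\eta$.
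\end{definition}

The exact model is an $\eta$-implementation of itself. Floating-point evaluation with enough bits is the other motivating example.

\begin{definition}[Stability]
Let $\Lambda\ge2R\sqrt r+1$. A model is $\Lambda$-stable if every local layer is $\Lambda$-Lipschitz in its real arguments for the sup norm, and every rule $\pi$ is $\Lambda$-Lipschitz from the sup norm to $\TV$. A family is \emph{stable} if $\log\Lambda\le\polylog(n)$.

Give sampling layers height $0$. Give any other layer height one more than the largest height it reads, or $1$ if it reads nothing. Let $L\le T$ be the largest height.
\end{definition}

The architecture of Section~\ref{sec:phases} is stable if it has polynomially bounded weights and widths, Lipschitz activations, positive constants in its normalizers, and softmax sampling at constant temperature.

\section{Complexity of VAR Models}\label{sec:upper}

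Section~\ref{sec:sketch} reduces attention to a few integer sums, and Section~\ref{sec:error} controls the resulting error. Sections~\ref{sec:sum} and~\ref{sec:fixed} show how to sample random variables together with such sums. Section~\ref{sec:all} applies this to the model, and Section~\ref{sec:main} states the main result.

\subsection{Sketching Attention Layers}\label{sec:sketch}

\begin{definition}[Sketch]
An implementation has a $b$-bit sketch if each attention layer $\tau$ has a finite abelian group $G_\tau$ and a function $\chi_\tau$ into $G_\tau$ with the following properties. The value of the layer at $u$ is a function of $q_u$ and $\sum_j\chi_\tau(k_j,v_j)$, and this function is defined for all elements of $G_\tau$. Moreover, $\prod_\tau|G_\tau|\le2^b$.
\end{definition}

\begin{lemma}[Attention has a short sketch]\label{lem:sketch}
Let $\eta\in(0,1/2)$. Let $g$ be the least positive integer with $(eR/g)^g\le\eta e^{-2R}/8$, and put $M=\binom{r+g}{r}$. Then $g=O(R+\log(1/\eta))$. Changing only the attention layers yields an $\eta$-implementation with a sketch of
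\[
b=O\big(TM(R\sqrt r+\log(nT/\eta))\big)\quad\text{bits}.
\]
\end{lemma}
\begin{proof}
Every integer $g\ge e^2R+\ln(8/\eta)$ satisfies the inequality, which proves the first claim. For $q,k$ in the unit ball, Taylor's theorem gives
\[
\Big|e^{R\langle q,k\rangle}-\sum_{|\alpha|<g}c_\alpha(q)k^\alpha\Big|\le\frac{e^RR^g}{g!}\le\frac{\eta e^{-R}}8,
\qquad c_\alpha(q):=\frac{R^{|\alpha|}q^\alpha}{\alpha!}.
\]
Also $\sum_\alpha|c_\alpha(q)|\le e^{R\|q\|_1}\le e^{R\sqrt r}$. Put $p=\lceil\log(8e^{R+R\sqrt r}/\eta)\rceil$. Let $\chi_\tau(k,v)$ list the integers $\lfloor2^pk^\alpha v\rfloor$ and $\lfloor2^pk^\alpha\rfloor$ for $|\alpha|<g$. There are at most $2M$ of them, each in $[-2^p,2^p]$. The memory has at most $nT$ sites, so their sums can be recovered from their residues modulo $2nT2^p+1$. This defines $G_\tau$ and gives the bound on $b$.

Let $A$ and $Z$ be the exact numerator and denominator at $u$. Define $\widetilde A$ and $\widetilde Z$ by combining the recovered sums with coefficients $2^{-p}c_\alpha(q_u)$. Each memory site contributes an error of at most $\eta e^{-R}/4$ to each of them, and contributes at least $e^{-R}$ to $Z$. Hence $|\widetilde A-A|,|\widetilde Z-Z|\le\eta Z/4$. Since $|A|\le Z$,
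\[
\Big|\frac{\widetilde A}{\widetilde Z}-\frac AZ\Big|\le\frac{\eta Z/2}{(1-\eta/4)Z}\le\eta.
\]
The layer outputs $\widetilde A/\widetilde Z$. On a group element that gives $\widetilde Z=0$, it outputs $0$.
\end{proof}

\subsection{Propagating Errors}\label{sec:error}

\begin{lemma}[Implementations of a stable model agree]\label{lem:stable}
Let a model be $\Lambda$-stable, and let $\eta\le\epsilon/(2nT\Lambda^{L+1})$. For each prompt, any two $\eta$-implementations can be coupled so that, with probability at least $1-\epsilon$, all tokens are equal and the images differ by at most $\epsilon$ in the sup norm.
\end{lemma}
\begin{proof}
Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Indeed, at weights $w$ its derivative in direction $\delta$ has norm $\sum_jw_j|\delta_j-\sum_iw_i\delta_i|\le\|\delta\|_\infty$. Changing the arguments of an attention layer by $\Delta$ changes each score by at most $2R\sqrt r\Delta$. So the output changes by at most $(2R\sqrt r+1)\Delta\le\Lambda\Delta$.

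Run both implementations layer by layer. Couple each pair of token draws optimally, independently across sites. While all tokens agree, maps of height $i$ differ by at most $\Delta_i$, where $\Delta_0=0$ and $\Delta_i=\Lambda\Delta_{i-1}+2\eta$. As $\Lambda\ge3$, we have $\Delta_i\le\eta\Lambda^i$. Each next pair of draws then disagrees with probability at most $\eta\Lambda^{L+1}+2\eta\le\epsilon/(nT)$. There are at most $nT$ draws. If they all agree, the images differ by at most $\eta\Lambda^L\le\epsilon$.
\end{proof}

\subsection{Sampling a Local Sum}\label{sec:sum}

This subsection and the next do not involve neural networks. Let $J=\lfloor\log N\rfloor$, so that $4^J\le n$. For $0\le\ell\le J$, divide $[0,1)^2$ into $4^\ell$ equal half-open squares, the \emph{cells of level $\ell$}. The distance between two cells of one level is the $\ell_\infty$ distance between their integer coordinates. Let $\Nb_\ell(z,\rho)$ be the set of level-$\ell$ cells within distance $\rho$ of the one containing $z$. We will repeatedly use that
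\begin{equation}\label{eq:parents}
\text{cells within distance $\rho$ have parents within distance $\lceil\rho/2\rceil$.}
\end{equation}

\begin{definition}[Local sum]
A configuration $\omega$ assigns a string $\omega_Q\in\{0,1\}^B$ to every cell $Q$ of every level. A function of $\omega$ is \emph{$z$-local} if it reads only cells in $\bigcup_\ell\Nb_\ell(z,1)$. Let $G$ be an abelian group with $|G|\le2^b$. A \emph{local sum} is a finite sum $F=\sum_i\phi_i$, where each $\phi_i$ takes values in $G$ and is $z_i$-local for some point $z_i$.
\end{definition}

An \emph{$\ell$-state} consists of the strings $\omega_{\le\ell}$ on cells of level at most $\ell$, and one more string $y_Q\in\{0,1\}^B$ for each cell $Q$ of level $\ell$. Let $\mu_\ell$ be the uniform distribution on $\ell$-states. For a cell $Q$ of level $\ell<J$, let $x_Q\in\{0,1\}^{8B}$ collect the strings $(\omega_{Q'},y_{Q'})$ of its four children. An $(\ell+1)$-state is then a pair $(\omega_{\le\ell},(x_Q)_Q)$.

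Give each cell a color $\col(Q)\in[9]$ according to its coordinates modulo $3$. Each set $\Nb_\ell(z,1)$ contains at most one cell of each color. Let $\mathbf H$ consist of independent random hashes $H_{\ell,c}$ for $0\le\ell<J$ and $c\in[9]$.

\paragraph{Compression.}
Regard $\phi_{i,J}:=\phi_i$ as a function of $J$-states that ignores $y$. For $\ell=J-1,\dots,0$, define
\[
\phi_{i,\ell}(\omega_{\le\ell},y):=\phi_{i,\ell+1}\big(\omega_{\le\ell},(H_{\ell,\col(Q)}(y_Q))_Q\big).
\]
Put $f_\ell:=\sum_i\phi_{i,\ell}$ for $0\le\ell\le J$. By \eqref{eq:parents} and downward induction, $\phi_{i,\ell+1}$ reads $x_Q$ only for $Q\in\Nb_\ell(z_i,1)$, and $\phi_{i,\ell}$ reads only cells in $\bigcup_{j\le\ell}\Nb_j(z_i,1)$. The function $\phi_{i,\ell+1}$ involves only hashes of levels greater than $\ell$.

\paragraph{Expansion.}
An $\ell$-state is expanded to an $(\ell+1)$-state as follows.
\begin{enumerate}
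\item Set $x_Q=H_{\ell,\col(Q)}(y_Q)$ for all cells $Q$ of level $\ell$.
\item Perform rounds $c=1,\dots,9$. In round $c$, treat all level-$\ell$ cells $Q$ of color $c$ simultaneously and independently. Let $\psi_Q$ be the sum of the terms $\phi_{i,\ell+1}$ with $Q\in\Nb_\ell(z_i,1)$, viewed as a function of $x_Q$ with all other variables at their current values. Replace $x_Q$ by a uniform element of the fiber $\psi_Q^{-1}(\psi_Q(x_Q))$.
\end{enumerate}

\begin{lemma}[Expansion keeps the sum and restores uniformity]\label{lem:expand}
Expanding a $0$-state $\zeta$ through all levels always yields a configuration $\omega$ with $F(\omega)=f_0(\zeta)$. For fixed $\mathbf H$ and uniform $\zeta$, let $\delta(\mathbf H)$ be the distance of $\omega$ from uniform. Then
\[
\E_{\mathbf H}\,\delta(\mathbf H)\le\tfrac n2\,2^{(b-B)/2}.
\]
\end{lemma}
\begin{proof}
After Step 1, $f_{\ell+1}$ has the value that $f_\ell$ had. In round $c$, each term belongs to at most one $\psi_Q$ and reads no other variable $x_{Q'}$ of color $c$. Terms in no $\psi_Q$ read no such variable at all. The round preserves the value of each $\psi_Q$, and hence that of $f_{\ell+1}$. This proves the first claim.

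Fix $\mathbf H$ and $\ell$. For $0\le c\le9$, define a distribution $\lambda_c$ on $(\ell+1)$-states in which $\omega_{\le\ell}$ and all the $x_Q$ are independent. The part $\omega_{\le\ell}$ is uniform. The string $x_Q$ is uniform if $\col(Q)\le c$, and is distributed as $H_{\ell,\col(Q)}(U_B)$ otherwise. Step 1 sends $\mu_\ell$ to $\lambda_0$, and $\lambda_9=\mu_{\ell+1}$.

Let $\lambda'_c$ be the result of applying round $c$ to $\lambda_{c-1}$. Let $\xi$ denote all variables other than the $x_Q$ of color $c$. It has the same distribution under $\lambda_{c-1}$, $\lambda'_c$ and $\lambda_c$. Fixing $\xi$ fixes the functions $\psi_Q=\psi_{Q,\xi}$, and the new strings $x_Q$ are then independent. The new $x_Q$ is uniform within each fiber of $\psi_{Q,\xi}$, and its image has the distribution of $\psi_{Q,\xi}(H_{\ell,c}(U_B))$. Two distributions that are uniform within fibers are at the same distance as their images. Therefore
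\[
\TV(\lambda'_c,\lambda_c)\le\E_\xi\sum_{Q:\,\col(Q)=c}\TV\big(\psi_{Q,\xi}(H_{\ell,c}(U_B)),\,\psi_{Q,\xi}(U_{8B})\big).
\]
Neither the distribution of $\xi$ nor the function $\psi_{Q,\xi}$ involves $H_{\ell,c}$. By Lemma~\ref{lem:hash}, each summand has expectation at most $\frac122^{(b-B)/2}$ over this hash.

By the triangle inequality and monotonicity of $\TV$ under randomized maps, $\delta(\mathbf H)$ is at most the sum of $\TV(\lambda'_c,\lambda_c)$ over all levels and rounds. There are fewer than $n$ cells of level below $J$, which gives the bound.
\end{proof}

\subsection{Sampling a Self-Consistent Sum}\label{sec:fixed}

In a VAR model, the terms of later sums depend on the values of earlier sums. The next lemma resolves all of these dependencies at once.

\begin{lemma}[Local sampling of a fixed point]\label{lem:fixed}
Let $\epsilon\in(0,1/2)$ and $B\ge3b+2\log(2n/\epsilon)$. For each $s\in G$, let $F_s$ be a local sum. Suppose that every configuration $\omega$ has exactly one $s=S(\omega)$ with $F_s(\omega)=s$. Then some function of uniform bits outputs a pair $(s,\omega)$ such that:
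\begin{itemize}
\item Part 1. The pair is within distance $\epsilon$ of $(S(\omega^*),\omega^*)$, where $\omega^*$ is uniform.
\item Part 2. For each $z$, a set $I_z$ of $O(B\log n)$ of the bits determines $s$ and all $\omega_Q$ with $Q\in\bigcup_\ell\Nb_\ell(z,1)$. This set depends only on $z$, $J$ and $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $\mathbf H$, and let $f_{s,0}$ be the compression of $F_s$ to level $0$. Choose $(s,\zeta)$ uniformly from
\[
W=\{(s,\zeta):s\in G,\ \zeta\text{ a $0$-state},\ f_{s,0}(\zeta)=s\},
\]
using a default pair if $W$ is empty. Expand $\zeta$ with respect to $F_s$, and output $(s,\omega)$.

{\bf Proof of Part 1.} Fix $\mathbf H$. Let $\mu$ be the uniform distribution on configurations. Let $\nu_s$ be the distribution obtained by expanding a uniform $0$-state with respect to $F_s$, and let $\delta_s=\TV(\nu_s,\mu)$. Define
\[
\bar\mu(s,\omega)=\mu(\omega)\mathbf 1[F_s(\omega)=s],\qquad
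\bar\nu(s,\omega)=\nu_s(\omega)\mathbf 1[F_s(\omega)=s].
\]
By uniqueness of $S(\omega)$, the measure $\bar\mu$ is the target probability distribution. Also $\|\bar\nu-\bar\mu\|_1\le\Delta:=2\sum_s\delta_s$.

Expansion preserves the sum, so the events $f_{s,0}(\zeta)=s$ and $F_s(\omega)=s$ coincide. If $W\ne\emptyset$, the output therefore has distribution $\bar\nu/\|\bar\nu\|_1$. Normalizing moves $\bar\nu$ by $|1-\|\bar\nu\|_1|\le\Delta$ in $\ell_1$. So the output is within total variation distance $\Delta$ of $\bar\mu$. If $W=\emptyset$, then $\bar\nu=0$ and $\Delta\ge1$, so the same bound holds. By Lemma~\ref{lem:expand},
\[
\E_{\mathbf H}\,\Delta\le n\,2^{(3b-B)/2}\le\epsilon/2.
\]

The procedure makes one uniform choice from $W$ and one for each cell of level below $J$. These are at most $n$ choices, each from a set of size at most $2^{8B}$. Make each choice with its own block of $9B$ bits, reduced modulo the size of the set. This adds an error of at most $n2^{-B}\le\epsilon/2$. Thus the error conditional on $\mathbf H$ has expectation at most $\epsilon$, which implies Part 1.

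{\bf Proof of Part 2.} Let $I_z$ contain the bits of $\mathbf H$, the block for $W$, and the blocks of the cells in $\Nb_\ell(z,36)$ for all $\ell<J$. Then $|I_z|=O(B\log n)$. These bits determine $s$ and $\zeta$, and hence all compressed terms of $F_s$ as functions. We show by induction on $\ell$ that they determine the strings $(\omega_Q,y_Q)$ of the $\ell$-state for all $Q\in\Nb_\ell(z,36)$. The case $\ell=0$ holds because $\zeta$ is determined.

Assume the claim up to level $\ell$. After Step 1, $x$ is determined on $\Nb_\ell(z,36)$. The update at $Q$ reads its own random block and the strings $x_{Q'}$ within distance $2$ of $Q$. For $j\le\ell$, it also reads strings $\omega_{Q'}$ within distance $2$ of the level-$j$ ancestor of $Q$, by \eqref{eq:parents}. If $Q\in\Nb_\ell(z,34)$, these last cells lie in $\Nb_j(z,36)$, so their strings are determined. Hence, after round $c$, $x$ is determined on $\Nb_\ell(z,36-2c)$. After nine rounds it is determined on $\Nb_\ell(z,18)$. By \eqref{eq:parents}, this set contains the parent of every cell in $\Nb_{\ell+1}(z,36)$.
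\end{proof}

\subsection{Sampling All Three Phases}\label{sec:all}

\begin{lemma}[A short sketch gives a local sampler]\label{lem:all}
Suppose an implementation has a $b$-bit sketch and outputs pixels as binary fractions of fixed length. Suppose each token is drawn using its own seed of $\sigma\ge1$ uniform bits. For $\epsilon\in(0,1/2)$, put
\[
B=\big\lceil\max\{4\kappa^2T^3\sigma,\ 3b+2\log(2n/\epsilon)\}\big\rceil.
\]
Then there is a sampling circuit of locality $O(B\log n)$ whose output, for every prompt, is within distance $\epsilon$ of the output of the implementation.
\end{lemma}
\begin{proof}
{\bf Placing the seeds.} For a sampling layer $\tau$ of side $h_\tau$, let
\[
\ell(\tau)=\max\{0,\lfloor\log(h_\tau/(\kappa T))\rfloor\}\le J.
\]
Store the seed of its site $u$ in the level-$\ell(\tau)$ cell containing $z(u)$. Since $2^{-\ell(\tau)}h_\tau<2\kappa T$, a cell receives at most $(2\kappa T)^2$ seeds from each layer, and so at most $B$ bits in all. After padding with unused bits, the seeds form a uniform configuration $\omega$.

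{\bf Guessed runs.} Fix the prompt and let $G=\prod_\tau G_\tau$. For $s\in G$, the \emph{$s$-run} on $\omega$ executes the implementation, except that each attention layer $\tau$ uses $s_\tau$ in place of its sum. In an $s$-run, an attention layer reads only the query at its own site.

We claim that every entry of an $s$-run, at a site $u'$, is a $z(u')$-local function of $\omega$. The seed at site $u$ of layer $\tau$ can affect this entry only through a chain of at most $T$ reads. Sides do not decrease along the chain, so each read moves the center by at most $\kappa/h_\tau$. Thus $\|z(u)-z(u')\|_\infty\le\kappa T/h_\tau$. If $\ell(\tau)\ge1$, this is at most $2^{-\ell(\tau)}$, so the seed is stored in $\Nb_{\ell(\tau)}(z(u'),1)$. If $\ell(\tau)=0$, the same holds because there is only one cell. This proves the claim.

{\bf The fixed point.} Let $F_s(\omega)\in G$ have coordinates $\sum_j\chi_\tau(k_j,v_j)$, computed from the memory maps of the $s$-run. By the claim, $F_s$ is a local sum. Its coordinate $\tau$ depends only on $\omega$ and on the coordinates of $s$ before $\tau$. So the equation $F_s(\omega)=s$ determines the coordinates of $s$ one after another, and has a unique solution $S(\omega)$. By induction on layers, the $S(\omega)$-run is the true run.

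Draw $(s,\omega)$ by Lemma~\ref{lem:fixed}, and return the output of the $s$-run on $\omega$. Part 1 bounds the error by $\epsilon$. By the claim and Part 2, the output at a site $u'$ is determined by the prompt and the bits in $I_{z(u')}$. This set does not depend on the prompt.
\end{proof}

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Depth-two sampling of the VAR model]\label{thm:main}
Consider a VAR model, let $\eta,\epsilon\in(0,1/2)$, and let $M$ be as in Lemma~\ref{lem:sketch}. There is an $\mathsf{AND}/\mathsf{OR}$ sampling circuit $C$ of depth two, size $2^{O(t+P)}$ and locality
\[
t=O\Big(\log n\cdot\big(TM(R\sqrt r+\log(nT/\eta))+\kappa^2T^3\log(V/\eta)+\log(n/\epsilon)\big)\Big)
\]
with the following properties.
\begin{itemize}
\item Part 1. There is an $\eta$-implementation whose output, for every prompt, is within total variation distance $\epsilon$ of the output of $C$.
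\item Part 2. Suppose the model is $\Lambda$-stable and $\eta\le\epsilon/(2nT\Lambda^{L+1})$. For every prompt, $C$ can be coupled with the exact model, or with any $\eta$-implementation, so that with probability at least $1-2\epsilon$ all tokens are equal and all pixels agree within $\epsilon$.
\end{itemize}
In particular, for a moderate family and $\eta,\epsilon\ge2^{-\polylog(n)}$, the locality is $\polylog(n)$ and the size is $2^{\polylog(n)}$. If the family is also stable, $\eta$ can be chosen in this range so that Part 2 applies.
\end{theorem}
\begin{proof}
Replace the attention layers as in Lemma~\ref{lem:sketch}. Draw each token by inverting its cumulative distribution function on a seed of $\sigma=\lceil\log(V/\eta)\rceil$ bits. This changes each probability by at most $2^{-\sigma}$, and the distribution by at most $\eta$. Round each pixel coordinate down to a binary fraction below $1$ with $\lceil\log(1/\eta)\rceil$ bits. The result is an $\eta$-implementation, and Lemma~\ref{lem:all} samples it with error $\epsilon$ and locality $t$. There are $2^{O(t)}$ output bits. Writing each as a DNF proves Part 1.

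Part 2 follows by composing an optimal coupling from Part 1 with the coupling of Lemma~\ref{lem:stable}. For a moderate family, $g\le\polylog(n)$ and $M\le(r+g)^r\le\polylog(n)$. If the family is stable, then $\Lambda^{L+1}\le2^{\polylog(n)}$.
\end{proof}

Part 1 assumes no continuity, so it covers greedy and top-$k$ decoding and quantized activations.

\begin{remark}[Constructing the circuit]
Count the evaluation of a layer, or of $\chi_\tau$, at one site as one step. One execution of the sampler takes $2^{O(B)}$ steps, by enumerating $W$ and the fibers. To tabulate an output bit, run the sampler on all values of the prompt and of $I_z$, with the other bits set to zero. This constructs $C$ deterministically in $2^{O(t+P)}$ steps.
\end{remark}

With a constant number of layers, as in \cite{kll25a}, quantized keys allow polynomial size.

\begin{theorem}[Polynomial size for quantized keys]\label{thm:poly}
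Let $T,\kappa=O(1)$, $P=O(\log n)$ and $V,1/\eta,1/\epsilon\le\poly(n)$. Suppose all keys lie in a fixed set of size $O(1)$, while $r$ and $R$ are arbitrary. Then Part 1 of Theorem~\ref{thm:main} holds for an $\mathsf{AND}/\mathsf{OR}$ circuit of size $\poly(n)$, depth $O(\log\log n)$ and locality $O(\log^2n)$.
\end{theorem}
\begin{proof}
Round values down to multiples of $2^{-\lceil\log(1/\eta)\rceil}$. Attention is a convex combination, so this changes it by at most $\eta$. For each possible key, record how many memory sites carry it and the sum of their rounded values. This is a sketch of $O(\log n)$ bits. Treat tokens and pixels as before, and apply Lemma~\ref{lem:all} with error $\epsilon2^{-P}$. Then $B=O(\log n)$. The proof of Lemma~\ref{lem:fixed} bounds the expected error conditional on $\mathbf H$. Summing over prompts, some $\mathbf H$ has error at most $\epsilon$ for all of them. Hardwire it.

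Fix an output site with center $z$. Its \emph{record} at level $\ell$ contains the prompt, $s$, and the strings $y_Q$ on $\Nb_\ell(z,36)$. It also contains the strings $\omega_Q$ on $\Nb_j(z,36)$ for those levels $j\le\ell$ that store seeds. There are at most $T$ such levels, and the terms ignore all other levels of $\omega_{\le\ell}$. So a record has $O(\log n)$ bits. By the induction in Part 2 of Lemma~\ref{lem:fixed}, each record is a function of the previous one and of $O(\log n)$ fixed input bits. The first record depends on $O(\log n)$ input bits, and the last determines the output at the site.

Each transition is thus a Boolean matrix of polynomial dimension whose entries have polynomial-size DNFs. Multiplying these $J$ matrices along a balanced binary tree takes polynomial size and depth $O(\log\log n)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Section~\ref{sec:codes} gives a distribution that VAR models cannot generate. Section~\ref{sec:opt} shows that the restrictions in Theorem~\ref{thm:main} are needed.

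\subsection{An Unconditional Limitation}\label{sec:codes}

\begin{corollary}[VAR models cannot generate good codes]\label{cor:codes}
Let $Y$ be the image generated by a moderate stable family on any prompt. Let $w$ be a uniform codeword of a good code in $\{0,1\}^n$, viewed as a black-and-white image. Under every coupling of $Y$ and $w$,
\[
\Pr[\|Y-w\|_\infty\le1/3]\le\polylog(n)\cdot n^{-1/3}.
\]
\end{corollary}
\begin{proof}
Call this probability $\beta$. Apply Part 2 of Theorem~\ref{thm:main} with $\epsilon=1/n$, and compose the couplings. For $n>6$, the leading bits in the first channel of the circuit's image equal $w$ with probability at least $\beta-2/n$. Their distribution is therefore within $1-\beta+2/n$ of that of $w$. Now apply Lemma~\ref{lem:lv} with $D=2$ and $\log|C|\le\polylog(n)$.
\end{proof}

Polynomial-size constant-depth threshold circuits sample every linear code exactly, since they compute parities. So this limitation does not follow from a simulation by such circuits.

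\subsection{Optimality}\label{sec:opt}

Say that a circuit \emph{reproduces} a model if the two can be coupled so that, with probability at least $3/4$, all pixels agree within $1/4$.

\begin{lemma}[Large scores generate codes]\label{lem:hard}
Let $m\le N$ be sufficiently large, and let $\theta_1,\dots,\theta_m\in\R^r$ be unit vectors. Suppose $\langle\theta_i,\theta_j\rangle\le1-\gamma$ for $i\ne j$, where $0<\gamma\le1$ and $R\gamma\ge10\ln m$. Then there is an $O(m+R\sqrt r)$-stable model with $T,\kappa,V=O(1)$ and $P=0$ with the following property. Every circuit that reproduces it has locality $\Omega(m)$ and, at any fixed depth $D\ge2$, size $2^{\Omega(m^{1/(D-1)})}$.
\end{lemma}
\begin{proof}
Let $\Gamma\in\{0,1\}^{m\times m}$ have a good code as its column space over $\mathbb F_2$. Sample a map of side $m$ of uniform bits, and call its first row $x$. Put $w_i=\sum_j\Gamma_{ij}x_j$. Then $(w_i\bmod2)_i$ is a uniform codeword.

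All keys below lie in $\{0,\theta_1,\dots,\theta_m\}$, and all values are clipped to $[0,1]$. If some key equals the query $\theta_i$, the other keys receive total weight at most $m^2e^{-R\gamma}\le m^{-8}$. The output is then within $m^{-8}$ of the mean value at the sites with key $\theta_i$. We use three attention layers of side $m$.
\begin{enumerate}
\item Site $(1,j)$ has key $\theta_j$ and value $x_j$, and all other keys and values are zero. Site $(i,j)$ has query $\theta_j$, so it obtains $x_j$ within $m^{-8}$.
\item Site $(i,j)$ has key and query $\theta_i$. Its value is $\Gamma_{ij}$ times its previous output. It obtains a number $a_i$ within $2m^{-8}$ of $w_i/m$.
\item Site $(i,j)$ again has key and query $\theta_i$. Its value is $\max\{0,1-|ma_i-j|\}$ for odd $j$, and $0$ for even $j$. This is within $2m^{-7}$ of $\mathbf 1[j\text{ is odd and }j=w_i]$. Hence $m$ times the output is within $3m^{-6}$ of $w_i\bmod2$.
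\end{enumerate}
Clip this last number to $[0,1]$ and upsample to side $N$ by nearest neighbors. All local layers are $O(m)$-Lipschitz. The image displays the codeword as $m$ horizontal stripes.

In a circuit that reproduces the model, keep the leading bit of one pixel from each stripe. These $m$ bits are within distance $1/4$ of a uniform codeword. Lemma~\ref{lem:lv} gives the size bound. If the locality is $t$, the same bits have a depth-two circuit of size $m2^{O(t)}$, so $t=\Omega(m)$.
\end{proof}

Apart from the final upsampling, the local layers in this construction need only positional embeddings and ReLU networks of width $O(r)$.

\begin{theorem}[Dependence on the score bound]\label{thm:optimal}
The following hold.
\begin{itemize}
\item Part 1. Fix $r\ge2$ and let $R\le\poly(n)$. Every stable family with $T,\kappa,\log V\le\polylog(n)$ is reproduced with locality $R^{r+1}\polylog(n)$. For large $R$ and $N$, some stable model with $T,\kappa,V=O(1)$ requires locality $\Omega(m)$, and size $2^{\Omega(m^{1/(D-1)})}$ at fixed depth $D\ge2$, where
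\[
m=\min\{N,(R/\ln R)^{(r-1)/2}\}.
\]
\item Part 2. Let $r=\Theta(\log n)$, and consider $\poly(n)$-stable models with $L=O(1)$ and $T,\kappa,\log V\le n^{o(1)}$. If $R=o(\log n)$, all of them are reproduced with locality $n^{o(1)}$. If $R=\Theta(\log n)$, some require locality $n^{\Omega(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
For both upper bounds, use Theorem~\ref{thm:main} with $\epsilon=1/8$ and $\eta=\epsilon/(2nT\Lambda^{L+1})$.

{\bf Proof of Part 1.} Here $M\le(r+g)^r\le R^r\polylog(n)$, which gives the upper bound. For the lower bound, take $\gamma=10r\ln R/R$. A maximal $\sqrt{2\gamma}$-separated subset of the unit sphere has $\Omega(\gamma^{-(r-1)/2})$ points, since the caps of that radius around them cover the sphere. Their inner products are at most $1-\gamma$. Keep $m'=\Theta(m)$ of them, with $m'\le m\le R^r$. Then $10\ln m'\le R\gamma$, and Lemma~\ref{lem:hard} applies.

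{\bf Proof of Part 2.} Here $\log(1/\eta)=O(\log n)$. Let $R=o(\log n)$. For any fixed $c>0$, the integer $g'=\lceil c\log n\rceil$ has $g'\ln(g'/(eR))=\omega(\log n)$. So $g\le g'$ for large $n$, and thus $g=o(\log n)$. Hence $M\le(e(r+g)/g)^g=n^{o(1)}$, which gives the upper bound.

By the Gilbert--Varshamov bound, there are $2^{\Omega(r)}$ vectors in $\{\pm r^{-1/2}\}^r$ with pairwise inner products at most $1/2$. If $R=\Theta(\log n)$, apply Lemma~\ref{lem:hard} with $\gamma=1/2$ and $m=\lfloor n^c\rfloor$ for a small constant $c>0$.
\end{proof}

By Part 1, constant-depth samplers of quasi-polynomial size cannot exist for all models once $R$ exceeds every polylogarithm. Taking $R$ to be a large power of $\log n$ shows that, for any fixed $D$ and $c$, some moderate stable family needs size above $2^{\log^cn}$ at depth $D$. Finally, the theorem cannot be strengthened from sampling to computing.

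\begin{proposition}[Computing the image requires counting]
There is a moderate stable family with $T=O(1)$ whose tokens are $n$ uniform bits and which has the following property. Every constant-depth $\mathsf{AND}/\mathsf{OR}$ circuit that computes its image from these bits within $1/(3n)$ has size $2^{n^{\Omega(1)}}$.
\end{proposition}
\begin{proof}
Let one attention layer with zero keys average the bits, and output the average at every pixel. The first $\lceil\log(12n)\rceil$ bits of an approximate pixel determine the number of ones. A polynomial-size DNF on those bits then computes parity, and Lemma~\ref{lem:parity} applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A VAR model with bounded attention computes global averages and runs through many scales in sequence. Its output distribution can nevertheless be sampled with each bit reading only polylogarithmically many random bits. This gives circuits of depth two without majority gates, and an unconditional limit on the images the model can generate. The bounds are asymptotic, with exponents that grow with the head dimension. It remains open whether each fixed VAR network has polynomial-size $\mathsf{AC}^0$ samplers, with a depth that may depend on the network.

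\end{document}
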